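# The Worst-Case Gap of Outer Bounds on the Admissible Source Region for Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— For finite memoryless sources in which neither component is a function of the other, the Kramer–Liang–Shamai outer bound is put in computable form. For each such source, a single-letter formula gives the largest factor, over all two-receiver memoryless channels, by which the bound underestimates the required bandwidth. The same is done for its intersection with the Gohari–Anantharam and Khezeli–Chen bounds. The proofs use a class of noisy channels whose admissible source region is found up to an additive gap. On some of these channels the Kramer–Liang–Shamai bound is nearly exact for every Markov source, while for another source all of these bounds are off by a factor approaching $(6+2\sqrt2)/7$.**

## I. Introduction

Let $P_{YZ|X}$ be a finite memoryless broadcast channel (BC) on which each receiver has positive capacity, and let $(S,T)$ be a finite memoryless source. An encoder maps $(S^m,T^m)$ to $X^n$. Receiver 1 estimates $S^m$ from $Y^n$, and receiver 2 estimates $T^m$ from $Z^n$. The source is *admissible at bandwidth expansion $R$* if both block error probabilities can be made to vanish as $m\to\infty$ with $n\le Rm$. Let $R^*$ be the infimum of such $R$.

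We write $\mathcal C$ for the capacity region of the BC. Its points $r=(r_0,r_1,r_2)$ consist of a common rate and two private rates. Let $K$ be the Gács–Körner common part of the source, and call the source *Markov* if $S-K-T$. Logarithms are binary. Put

$$a=H(S|T),\quad b=H(T|S),\quad c=I(S;T),\quad h=\frac{ab}{a+b}. \tag{1}$$

**We assume throughout that $a,b>0$.** In the remaining case $R^*$ is known [4, Remark 3]. The *mirror image* of an expression is obtained by exchanging the roles of the receivers, so that $S,Y,U,A$ are swapped with $T,Z,V,B$.

Kramer, Liang and Shamai [1, Thm. 1] proved that $R^*\ge R_{\rm KLS}$, where $R_{\rm KLS}$ is the infimum of the $R$ for which

$$H(K)/R\le I(\widetilde K;Y|U) \tag{2}$$
$$H(S)/R\le I(\widetilde S;Y|U) \tag{3}$$
$$H(ST)/R\le I(\widetilde SV;Y|U)+I(\widetilde T;Z|\widetilde SUV) \tag{4}$$
$$H(ST)/R\le I(\widetilde KUV;Y)+I(\widetilde T;Z|\widetilde KUV)+I(\widetilde S;Y|\widetilde TUV) \tag{5}$$

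and their mirror images hold for some chain $\widetilde K\widetilde S\widetilde TUV-X-YZ$. Here $(\widetilde K,\widetilde S,\widetilde T)$ must be distributed as $(K^m,S^m,T^m)$ for some $m$. They showed that the bound is tight on more capable BCs, and for Markov sources on semi-deterministic BCs.

Khezeli and Chen [3] remarked that this distribution constraint makes a computable form "difficult, if not impossible" to obtain. They gave two other bounds, which are the strongest general ones known to us. The first [3, Thm. 3] requires a $P_X$ such that, for every $P_{Q|ST}$, some chain $WAB-X-YZ$ satisfies

$$I(Q;S)/R\le I(W;Y) \tag{6}$$
$$H(S)/R\le I(WA;Y) \tag{7}$$
$$[I(Q;S)+H(T|Q)]/R\le I(W;Y)+I(B;Z|W) \tag{8}$$
$$[I(Q;S)+H(ST|Q)]/R\le I(WA;Y)+I(X;Z|WA) \tag{9}$$
$$[I(Q;S)+H(ST|Q)]/R\le I(W;Y)+I(B;Z|W)+I(X;Y|WB) \tag{10}$$

and their mirror images. Using only $Q=K$ gives the bound of Gohari and Anantharam [2], in the form stated in [3, Thm. 2]. The second bound [3, Thm. 6] requires $\mathcal V\subseteq R\,\mathcal C$. Here $\mathcal V$ is the compact convex set of $r\ge0$ for which some $Q$ satisfies

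$$r_0\le i,\quad r_0+r_1\le i+H(S|Q),\quad r_0+r_2\le i+H(T|Q),\quad r_0+r_1+r_2\le i+H(ST|Q) \tag{11}$$

with $i=\min\{I(Q;S),I(Q;T)\}$. We denote the resulting lower bounds on $R^*$ by $R_{\rm KC1}$, $R_{\rm GA}$ and $R_{\rm KC2}$, and the largest of all four bounds by $R_{\rm all}$.

Single-letter bounds of this kind are known to be loose on particular channels, even for independent messages [5], [6]. We determine, source by source, exactly how loose the bounds can be. The main step is a converse that extracts a Gray–Wyner code from an arbitrary joint source–channel code for a suitable noisy BC.

## II. Worst-Case Gaps of the Outer Bounds

We first remove the distribution constraint.

*Theorem 1:* $R_{\rm KLS}$ is the least $R$ for which some chain $WAB-X-YZ$ satisfies

$$H(K)/R\le I(W;Y) \tag{12}$$
$$H(S)/R\le I(WA;Y) \tag{13}$$
$$H(ST)/R\le I(WA;Y)+I(X;Z|WA) \tag{14}$$
$$H(ST)/R\le I(W;Y)+I(B;Z|W)+I(X;Y|WB) \tag{15}$$

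and their mirror images. It suffices to take $|\mathcal W|\le|\mathcal X|+5$ and $|\mathcal A|,|\mathcal B|\le|\mathcal X|+1$.

*Remark 1:* The bound therefore sees only four entropies of the source. The conditions of [1, Thm. 2] lie between (2)–(5) and (12)–(15), so they give the same bound. Comparing with (6)–(10) for $Q=K$, we also obtain

$$R_{\rm KLS}\le R_{\rm GA}\le R_{\rm KC1}. \tag{16}$$

For a rate triple $r$, put $\langle r\rangle=(r_0+r_1,\ r_0+r_2,\ r_0+r_1+r_2)$. Vectors are compared coordinatewise, and $\mathbf 1=(1,1,1)$. Applying $\langle\cdot\rangle$ to the Gray–Wyner [7] rates $(I(ST;Q),H(S|Q),H(T|Q))$ gives

$$g(Q)=\big(H(S)+I(Q;T|S),\ \ H(T)+I(Q;S|T),\ \ H(ST)+I(S;T|Q)\big). \tag{17}$$

The three added terms are the "tensions" of [8]. The vectors $g(Q)$ form a compact convex set, and $|\mathcal S||\mathcal T|+2$ values of $Q$ suffice. Define

$$p=(c+h,\ a-h,\ b-h). \tag{18}$$

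For a compact convex set $\mathcal P$ of rate triples that contains $p$, let

$$\Gamma(\mathcal P)=\min\{t:\ g(Q)\le t\langle r\rangle\text{ for some }Q\text{ and some }r\in\mathcal P\}. \tag{19}$$

The set $\mathcal V$ contains $p$. To see this, let $Q$ in (11) reveal $S$ with probability $b/(a+b)$ and reveal $T$ otherwise. Our main result is as follows.

*Theorem 2:* For every source with $a,b>0$, taking suprema over all BCs,

$$\sup\frac{R^*}{R_{\rm KLS}}=\sup\frac{R^*}{R_{\rm GA}}=\sup\frac{R^*}{R_{\rm KC1}}=\Gamma(\{p\}), \tag{20}$$

$$\sup\frac{R^*}{R_{\rm all}}=\Gamma(\mathcal V). \tag{21}$$

*Remark 2:* Written out, the value in (20) is

$$\min_{P_{Q|ST}}\ \max\left\{1+\frac{I(Q;T|S)}{H(S)},\ \ 1+\frac{I(Q;S|T)}{H(T)},\ \ \frac{H(ST)+I(S;T|Q)}{H(ST)-h}\right\}. \tag{22}$$

Since $h>0$, this always exceeds one. Thus every source with $a,b>0$ has a channel on which the bound of [1] is not tight.

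## III. Examples

### A. Gray–Wyner Coding

We record a standard achievability argument. If $r'\in\mathcal C$, $r\ge0$ and $\langle r\rangle\le\langle r'\rangle$, then $r\in\mathcal C$. When $r_0\ge r_0'$, repeat the excess common bits in both private messages. When $r_0<r_0'$, move the excess private bits into the common message.

Now follow a Gray–Wyner code by a channel code. Random shifts of the three messages, fixed afterwards, take care of their nonuniformity. We obtain

$$g(Q)\le R\langle r\rangle\text{ for some }Q\text{ and some }r\in\mathcal C\quad\Longrightarrow\quad R^*\le R. \tag{23}$$

In particular, $\mathcal P\subseteq R\,\mathcal C$ implies $R^*\le\Gamma(\mathcal P)R$.

### B. Markov Sources

For a Markov source, $Q=K$ makes all three tensions vanish. Hence (22) equals $H(ST)/(H(ST)-h)$. Also $\Gamma(\mathcal V)=1$, in agreement with [3, Cor. 3].

No other source has $\Gamma(\mathcal V)=1$. Every $r\in\mathcal V$ satisfies $\langle r\rangle\le(H(S),H(T),H(ST))$, so $\Gamma(\mathcal V)=1$ forces the three tensions to vanish for some $Q$. Double Markovity [9] then gives $Q-K-ST$, and

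$$I(S;T|K)=I(S;T|KQ)\le I(S;T|Q)=0.$$

By (21), the four bounds together are tight on every BC if and only if the source is Markov.

### C. Hash BCs

Fix integers $\alpha,\beta\ge2$ and $\gamma,L\ge0$. The channel has modes $\mu=0,\dots,L$. Mode $\mu$ has nonnegative integer parameters $(k_\mu,\ell_\mu,\ell'_\mu)$, where $\ell_0=\alpha+\gamma$ and $\ell'_0=\beta+\gamma$. Put

$$\Theta=2\log(L+1)+\max_\mu(2k_\mu+\ell_\mu+\ell'_\mu),\qquad \tau=(\alpha+\beta)\Theta. \tag{24}$$

Let $G$ be a finite bipartite graph of girth greater than $2^\tau$, in which left vertices have degree $2^\beta$ and right vertices have degree $2^\alpha$. Each side then has more than $2^{\tau-1}$ vertices.

Such a graph exists by a standard covering construction. Start from a complete bipartite graph. Replace the current graph, with edge set $E$, by its cover with fibre $\mathbb Z_2^E$, in which crossing an edge flips the coordinate of that edge. A cycle in the cover projects to a closed nonbacktracking walk that uses each edge an even number of times. Each repetition therefore preserves the degrees and at least doubles the girth.

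An input of the *hash BC* is $X=(C,A,B)$, where $C$ consists of a mode $\mu$ and $k_\mu$ further bits.

- In mode 0, $(A,B)$ is an edge of $G$ with left endpoint $A$.
- In mode $\mu\ge1$, $A$ and $B$ are arbitrary strings of $\ell_\mu$ and $\ell'_\mu$ bits.

The outputs are

$$Y=(C,F,F(A)),\qquad Z=(C,F',F'(B)).$$

Here $F$ is a uniformly random map from the left vertices to $\ell_0$-bit strings, and $F'$ is a uniformly random map from the right vertices to $\ell'_0$-bit strings. The maps are drawn independently at each channel use. In modes $\mu\ge1$ they act as the identity, so those modes are noiseless Gray–Wyner networks.

Let $\mathcal H$ be the convex hull of the points $q_\mu=\langle(k_\mu,\ell_\mu,\ell'_\mu)\rangle$, $\mu\ge1$, and

$$q_0=(k_0+\gamma)\mathbf 1+\Big(\alpha,\ \beta,\ \alpha+\beta-\frac{\alpha\beta}{\alpha+\beta}\Big). \tag{25}$$

*Theorem 3:* Consider a hash BC. For every $q\in\mathcal H$ there is an $r\in\mathcal C$ with $\langle r\rangle\ge q-2\cdot\mathbf 1$. Hence a source has $R^*\le R$ if

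$$g(Q)\le R\,(q-2\cdot\mathbf 1)\quad\text{for some }Q\text{ and some }q\in\mathcal H. \tag{26}$$

Conversely, with $\Delta=10+\log(L+1)$, every source satisfies

$$g(Q)\le R^*(q+\Delta\mathbf 1)\quad\text{for some }Q\text{ and some }q\in\mathcal H. \tag{27}$$

The gap between (26) and (27), in bits per channel use, depends only on the number of modes.

### D. BCs on Which the Bound Is Tight for Markov Sources

Part of the gap (20) is already present for independent messages. The next result isolates the cost of dropping the Markov hypothesis. Let

$$\rho=\frac{2+2\sqrt2}{1+2\sqrt2}=\frac{6+2\sqrt2}{7}\approx1.2612 .$$

*Theorem 4:*

(a) For every $\epsilon>0$ there is a hash BC on which every Markov source has $R^*\le(1+\epsilon)R_{\rm KLS}$, while some source has $R^*\ge(\rho-\epsilon)R_{\rm all}$.

(b) The constant cannot be increased. If $R^*\le\sigma R_{\rm KLS}$ for every Markov source on a BC, then $R^*\le\rho\sigma R_{\rm KLS}$ for every source on that BC. Moreover, $R^*\le\rho R_{\rm all}$ on every BC.

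*Remark 3:* Semi-deterministic BCs have $\sigma=1$ by [1, Thm. 3], whose proof applies to any $R$. On these channels the bound of [1] is therefore within a factor $\rho$ for all sources. Hash BCs are not semi-deterministic, and we do not determine the exact factor for that subclass.

## IV. Proof of Theorem 1

Given (2)–(5), put $W=\widetilde KUV$, $A=\widetilde S$ and $B=\widetilde T$. The chain rule and data processing give (12)–(15).

The right-hand sides of (12)–(15) and their mirror images depend only on $P_X$ and on the entropies of $Y$ and $Z$ given $W$, $WA$ and $WB$. The support lemma [9] therefore gives the cardinality bounds.

Conversely, suppose that (12)–(15) and their mirror images hold. If $H(K)=0$, we may replace $(W,A,B)$ by $(\text{constant},WA,WB)$. We use the source blocks as one-time pads. Regard $\mathcal W,\mathcal A,\mathcal B$ as cyclic groups. Choose a map $\chi$ on a large cyclic group that carries the uniform law approximately to $P_{WABX}$.

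Since $a,b>0$, privacy amplification [9], [10] provides the following variables, with errors in total variation that vanish as $m\to\infty$:

- a function $(\xi_0,\xi_1)$ of $\widetilde S$ that is uniform and independent of $\widetilde T$;
- a function $(\eta_0,\eta_1)$ of $\widetilde T$ that is uniform and independent of $\widetilde S$;
- a function $\kappa$ of $\widetilde K$ that is uniform on $\mathcal W$.

Define

$$(W,A,B,X)=\chi(\xi_0+\eta_0),\quad U=(W+\kappa,\ A+\xi_1),\quad V=(W+\kappa,\ B+\eta_1),$$

and let $\Omega=(W,A,B,X,Y,Z)$. Note that $X$ is a function of $(\widetilde S,\widetilde T)$.

Ignore the errors for a moment. Each of the lists $(\Omega,\widetilde S,\eta_1)$, $(\Omega,\widetilde T,\xi_1)$ and $(\Omega,\widetilde K,\xi_1,\eta_1)$ then consists of mutually independent variables. For the conditional law of $\Omega$ this has four consequences:

- conditioning on $U$, $V$ or $UV$ has no effect;
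- conditioning on $\widetilde KU$, $\widetilde KV$ or $\widetilde KUV$ amounts to conditioning on $W$;
- conditioning on $\widetilde SU$ or $\widetilde SUV$ amounts to conditioning on $WA$;
- conditioning on $\widetilde TV$ or $\widetilde TUV$ amounts to conditioning on $WB$.

Also $H(Y|\widetilde S\widetilde TUV)=H(Y|X)$, and likewise for $Z$. The right-hand sides of (2)–(5) thus equal those of (12)–(15), and the same holds for the mirror images.

Each of these expressions is a signed sum of conditional entropies of $Y$ or $Z$. Such entropies are uniformly continuous in total variation, whatever the conditioning alphabet. The errors can therefore be absorbed by an arbitrarily small increase of $R$. ■

## V. Proof of Theorem 3

We use two lemmas. The first is an instance of randomized time division (see [12]). The second extends the collision estimate used in privacy amplification [10].

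*Lemma 1:* Let $a,b>0$ and $c\ge0$ be any numbers. Suppose that a chain $AB-X-YZ$ satisfies

$$I(A;Y)\ge a+c,\qquad I(A;Y)+I(X;Z|A)\ge a+b+c,$$
$$I(B;Z)\ge b+c,\qquad I(B;Z)+I(X;Y|B)\ge a+b+c.$$

Then $(c+h,a-h,b-h)\in\mathcal C$, where $h=ab/(a+b)$.

*Proof:* When $I(U_1;U_2|U_0)=0$, Marton's region [11], in the form of [4, Remark 3], contains every $r\ge0$ satisfying

$$r_0+r_1\le I(U_0U_1;Y),\qquad r_0+r_1+r_2\le I(U_0U_1;Y)+I(U_2;Z|U_0)$$

and the two corresponding bounds for receiver 2. Toss an independent coin and include its outcome in $U_0$. With probability $b/(a+b)$ take $(U_0,U_1,U_2)=(A,0,X)$, and otherwise take $(B,X,0)$.

Since $I(X;Y)\ge a+c$, the two right-hand sides are at least $a+c$ and $a+c+b^2/(a+b)=a+b+c-h$. The other two bounds follow by symmetry. ■

*Lemma 2:* Let $F_1,\dots,F_n$ be independent random maps, independent of $(D,A^n)$, and put $\hat Y_j=F_j(A_j)$. Suppose that, given $D$, two distinct values of $A_j$ collide under $F_j$ with probability at most $2^{-\ell(j)}$, where $\ell(j)$ is determined by $D$. Then there is a set $J\subseteq\{1,\dots,n\}$, determined by $(D,A^n)$, such that

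$$H(\hat Y^n|DF^n)\ge H(J,A_J|D)+\mathbb E\sum_{j\notin J}\ell(j)-2n. \tag{28}$$

If $n=1$ and $F$ is a uniformly random map to $\ell$-bit strings, then

$$\Big|H(F(A)|DF)-\mathbb E\min\{\ell,\ -\log P(A|D)\}\Big|\le1. \tag{29}$$

*Proof:* Condition on $D$ and fix a value $u^n$ of $A^n$. Group all values of $A^n$ according to the set $I$ of positions where they agree with $u^n$. This gives

$$\mathbb E_{F^n}\,P_{\hat Y^n|F^n}\big(F_1(u_1),\dots,F_n(u_n)\,\big|\,F^n\big)\le\sum_I P_{A_I}(u_I)\,2^{-\sum_{j\notin I}\ell(j)}.$$

Let $J$ index the largest of the $2^n$ terms. Jensen's inequality yields

$$H(\hat Y^n|DF^n)\ge\mathbb E\Big[\imath+\sum_{j\notin J}\ell(j)\Big]-n, \tag{30}$$

where $\imath$ is $-\log P_{A_I|D}(A_I|D)$ evaluated at $I=J$. The function $(I,u_I)\mapsto2^{-n}P_{A_I|D}(u_I|D)$ is a probability mass function. Hence $H(J,A_J|D)\le\mathbb E\imath+n$, which proves (28).

For $n=1$, (30) is the lower bound in (29). For the upper bound, use the cross-entropy with respect to $\frac12[2^{-\ell}+P_{\hat Y|DF}]$, and note that $P(\hat Y|DF)\ge P(A|D)$. ■

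### A. Achievability

The points $q_\mu$ with $\mu\ge1$ are achieved without coding. Next let $X$ be uniform on the inputs of mode 0. By (29) and the obvious upper bounds,

$$\ell_0-1\le H(F(A)|F)\le\ell_0,\qquad \alpha-1\le H(F(A)|FB)\le\alpha, \tag{31}$$

and the mirror images also hold. Apply Lemma 1 with the auxiliaries $CA$ and $CB$ and the numbers $\alpha-1$, $\beta-1$, $k_0+\gamma$. It gives an $r\in\mathcal C$ with $\langle r\rangle\ge q_0-2\cdot\mathbf 1$. Time sharing and (23) complete this part.

### B. Converse

Take a code and write $\mathbf S=S^m$ and $\mathbf T=T^m$. By Fano's inequality, $H(\mathbf S|Y^n)$ and $H(\mathbf T|Z^n)$ are at most $m\delta$, where $\delta\to0$ along a reliable sequence of codes. Let $\mu_j$ be the mode at time $j$, and let $k(j),\ell(j),\ell'(j)$ be its parameters. Put $\hat Y_j=F_j(A_j)$. Counting values gives

$$H(C^n\hat Y^n|F^n)\le n\log(L+1)+\mathbb E\sum_j[k(j)+\ell(j)]. \tag{32}$$

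The left-hand side is at least $I(\mathbf S;Y^n)$. Adding the mirror image, we find

$$H(\mathbf{ST})\le n\Theta+2m\delta. \tag{33}$$

Apply Lemma 2 with $D=(C^n,\mathbf S)$, and write $\bar A=(J,A_J)$. Then

$$\begin{aligned}H(C^n\hat Y^n|F^n)&\ge H(C^n\mathbf S)+H(\hat Y^n|C^n\mathbf SF^n)-m\delta\\&\ge H(C^n\mathbf S\bar A)+\mathbb E\sum_{j\notin J}\ell(j)-2n-m\delta.\end{aligned} \tag{34}$$

Let $J'$ be the corresponding set for receiver 2. Both sets are functions of $(\mathbf S,\mathbf T)$.

We now build a common message $M=(M_1,\dots,M_n)$ recursively. Given $M^{j-1}$, let $\mathcal F_j$ be the set of edges $e$ of $G$ with

$$\Pr[\mu_j=0,\ (A_j,B_j)=e\mid M^{j-1}]\ge2^{-\tau}.$$

There are at most $2^\tau$ such edges, so $\mathcal F_j$ is a forest. Root its trees by a fixed rule. Call $j$ *shared* if $\mu_j=0$ and $j\in J\cap J'$. The symbol $M_j$ consists of $C_j$, a label $\lambda_j$, and the following further data.

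| Case | $\lambda_j$ | Further data |
|---|---|---|
| $j$ is not shared | 0 | none |
| $j$ is shared, the edge is in $\mathcal F_j$, and $B_j$ is the parent | 1 | $B_j$ |
| $j$ is shared, the edge is in $\mathcal F_j$, and $A_j$ is the parent | 2 | $A_j$ |
| $j$ is shared and the edge is not in $\mathcal F_j$ | 3 | $(A_j,B_j)$ |

Let $N_3$ count the labels equal to 3. At each such time $P(M_j|M^{j-1})<2^{-\tau}$. Since $M$ is a function of the source, we have $\tau\,\mathbb EN_3\le H(M)\le H(\mathbf{ST})$. By (24) and (33),

$$(\alpha+\beta)\,\mathbb EN_3\le n+m\delta. \tag{35}$$

Given $(C^n,\bar A,\lambda^n)$, one can reconstruct $M_1,M_2,\dots$ in order, apart from the label-3 times. A nonzero label means that $j\in J$, so $A_j$ is known. For label 1, $B_j$ is the parent of $A_j$ in the forest $\mathcal F_j$, which is known from $M^{j-1}$. For label 3, $B_j$ is one of the $2^\beta$ neighbours of $A_j$. Hence

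$$H(M|C^n\bar A)\le2n+\beta\,\mathbb EN_3.$$

Combine this with (34) and (35). With $\varepsilon=5n+2m\delta$, we obtain

$$H(M\mathbf S)\le H(C^n\hat Y^n|F^n)-\mathbb E\sum_{j\notin J}\ell(j)+\varepsilon. \tag{36}$$

We use (36) in two ways. First, inserting (32) gives

$$H(M\mathbf S)\le\mathbb E\sum_j\big[k(j)+\ell(j)1\{j\in J\}\big]+n\log(L+1)+\varepsilon. \tag{37}$$

Second, $M$ determines $C^n$. It also determines $A_j$ for labels 2 and 3, and leaves at most $2^\alpha$ choices of $A_j$ for label 1. Therefore

$$H(C^n\hat Y^n|F^n)\le H(M)+\mathbb E\sum_j\big[\ell(j)1\{\lambda_j=0\}+\alpha1\{\lambda_j=1\}\big].$$

Every $j\notin J$ has label 0, so (36) becomes

$$H(\mathbf S|M)\le\mathbb E\sum_j\big[\ell(j)1\{j\in J,\ \lambda_j=0\}+\alpha1\{\lambda_j=1\}\big]+\varepsilon. \tag{38}$$

The mirror images of (37) and (38) hold with $J'$, $\ell'$, $\beta$ and label 2.

Put $\omega=\alpha/(\alpha+\beta)$, and write

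$$H(M)+H(\mathbf S|M)+H(\mathbf T|M)=\omega\big[H(M\mathbf S)+H(\mathbf T|M)\big]+(1-\omega)\big[H(M\mathbf T)+H(\mathbf S|M)\big].$$

Insert the four bounds and consider the contribution of time $j$.

- If $\lambda_j=0$, the contribution is $k(j)+\ell(j)1\{j\in J\}+\ell'(j)1\{j\in J'\}$. In mode 0 at most one indicator equals one, so the contribution is then at most $k_0+\gamma+\max\{\alpha,\beta\}$.
- If $\lambda_j\ne0$, we use $(1-\omega)\alpha=\omega\beta=\alpha\beta/(\alpha+\beta)$. The contribution is at most
$$k_0+\omega\ell_0+(1-\omega)\ell'_0+\frac{\alpha\beta}{\alpha+\beta}=k_0+\gamma+\alpha+\beta-\frac{\alpha\beta}{\alpha+\beta}.$$

In every case the contribution is at most the third coordinate of $q_{\mu_j}$. Let $q=\frac1n\sum_j\mathbb E\,q_{\mu_j}$, which lies in $\mathcal H$. Together with (37) and its mirror image, this gives

$$\big\langle\big(H(M),H(\mathbf S|M),H(\mathbf T|M)\big)\big\rangle\le n(q+\Delta\mathbf 1)+4m\delta\,\mathbf 1. \tag{39}$$

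Finally, as in [7], let $I$ be an independent uniform index in $\{1,\dots,m\}$ and put $Q=(M,S^{I-1},T^{I-1},I)$. For the pair $(S,T)=(S_I,T_I)$ we have

$$mI(ST;Q)=H(M),\qquad mH(S|Q)\le H(\mathbf S|M),\qquad mH(T|Q)\le H(\mathbf T|M).$$

Thus $g(Q)\le\frac nm(q+\Delta\mathbf 1)+4\delta\mathbf 1$. Compactness gives (27). ■

## VI. Proof of Theorem 2

At $R=R_{\rm KLS}$, the bounds (13), (14) and their mirror images let us apply Lemma 1 with the auxiliaries $WA$ and $WB$. We obtain

$$p\in R_{\rm KLS}\,\mathcal C. \tag{40}$$

Also $\mathcal V\subseteq R_{\rm all}\,\mathcal C$ by definition. Now (16) and (23) show that the suprema in (20) and (21) do not exceed the stated values.

For the reverse inequalities we evaluate (6)–(10) on a hash BC. Given $Q$, write

$$t_1=I(Q;S|T),\qquad t_2=I(Q;T|S),\qquad t_3=I(S;T|Q),$$
$$\pi_1=t_1/a,\qquad\pi_2=t_2/b,\qquad\pi_0=\max\{0,\ 1-\pi_1-\pi_2\}.$$

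*Lemma 3:* Suppose that $\alpha\ge Na$, $\beta\ge Nb$ and $k_0+\gamma\ge Nc+3$ for some $N>0$. Suppose further that every $Q$ satisfies

$$k_0+\gamma(1-\pi_0)\ge N(c-t_3)+1. \tag{41}$$

Then $R_{\rm KC1}\le1/N$.

*Proof:* Let $X=(C,A,B)$ be uniform on the inputs of mode 0, and use the endpoints $A,B$ as auxiliaries. Let $W$ reveal $C$ always, $A$ with probability $\pi_1$, and $B$ with probability $\pi_2$. Couple the two events, independently of $X$, so that neither occurs with probability $\pi_0$. By (31),

$$\begin{aligned}I(W;Y)&\ge k_0+\gamma(1-\pi_0)+\alpha\pi_1-1,& I(WA;Y)&\ge k_0+\gamma+\alpha-1,\\ I(A;Y|W)&\ge\gamma\pi_0+\alpha(1-\pi_1)-1,& I(X;Y|WB)&\ge\alpha(1-\pi_1)-1,\end{aligned}$$

and the mirror images hold. The hypotheses now show that the right-hand sides of (6)–(10) are at least $N$ times

$$c+t_1-t_3,\quad a+c,\quad b+c+t_1-t_2,\quad a+b+c-t_2,\quad a+b+c-t_2,$$

respectively. These are exactly the numerators on the left-hand sides. The mirror images follow by symmetry. ■

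Let $\mathcal P$ be $\{p\}$ or $\mathcal V$, and fix $\epsilon>0$. Choose $r^{(1)},\dots,r^{(L)}\in\mathcal P$ so that each point of $\mathcal P$ is at most $r^{(\mu)}+\epsilon\mathbf 1$ for some $\mu$. For large $N$, take the hash BC with

$$\alpha=\lceil Na\rceil,\quad\beta=\lceil Nb\rceil,\quad\gamma=0,\quad k_0=\lceil Nc\rceil+3,$$
$$(k_\mu,\ell_\mu,\ell'_\mu)=\lceil N(r^{(\mu)}+\epsilon\mathbf 1)\rceil,\qquad\mu=1,\dots,L.$$

Lemma 3 gives $R_{\rm KC1}\le1/N$, and the noiseless modes give $N\mathcal P\subseteq\mathcal C$. When $\mathcal P=\mathcal V$, we therefore have $R_{\rm all}\le1/N$.

On the other hand, $q_0=N\langle p\rangle+O(1)$, and $\Delta$ does not depend on $N$. Since $\mathcal P$ is convex, Theorem 3 provides, for large $N$, a $Q$ and an $r\in\mathcal P$ with

$$g(Q)\le NR^*\big(\langle r\rangle+4\epsilon\mathbf 1\big)\le NR^*\big\langle r+(4\epsilon/\nu)p\big\rangle .$$

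Here $\nu>0$ is the smallest coordinate of $\langle p\rangle$. The point $r+(4\epsilon/\nu)p$ lies in $(1+4\epsilon/\nu)\mathcal P$. Hence

$$NR^*\ge\frac{\Gamma(\mathcal P)}{1+4\epsilon/\nu}.$$

Letting $\epsilon\to0$ and using (16) proves (20) and (21). ■

## VII. Proof of Theorem 4

### A. The Source

Let $c$ be a large integer, and put $a=b=\lceil\sqrt2\,c\rceil$ and $\ell=a+c$. Fix a surjective $\mathbb F_2$-linear map $\psi:\mathbb F_{2^a}\to\mathbb F_2^c$. Let $S=(s,s')$ and $T=(t,t')$ take values in $\mathbb F_{2^a}\times\mathbb F_2^c$, with the pair uniform subject to

$$s'+t'=\psi(st).$$

This source has the parameters $a,b,c$ of (1). The next lemma is an instance of the known difficulty of extracting mutual information from an edge of an expander [13], [14]. We include a short proof.

*Lemma 4:* For this source, every $Q$ satisfies $t_3+\frac ca(t_1+t_2)\ge c-3$.

*Proof:* Expand the indicator matrix of the support in the characters $\chi$ of $\mathbb F_2^c$. The trivial character gives the constant matrix with entries $2^{-c}$. The remainder is

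$$E_0=\sum_{\chi\ne1}\big[2^{-c}\chi(s')\chi(t')\big]\otimes\big[\chi(\psi(st))\big].$$

The first factors are mutually orthogonal projections, and the second factors are Hadamard matrices. Thus $E_0$ has spectral norm $2^{a/2}$. Its entries have modulus at most one.

Put $\theta=(a+c)/(a+2c)$. By Riesz–Thorin interpolation,

$$|f^{\mathsf T}E_0f'|\le2^{a(1-\theta)}\|f\|_{1/\theta}\|f'\|_{1/\theta}.$$

By Hölder's inequality the constant matrix obeys the same bound, because $2\ell(1-\theta)-c=a(1-\theta)$. Take $f=P_{S|Q}^\theta$ and $f'=P_{T|Q}^\theta$ for each value of $Q$. Jensen's inequality gives

$$H(ST|Q)-\theta[H(S|Q)+H(T|Q)]=\mathbb E\log\frac{P(S|Q)^\theta P(T|Q)^\theta}{P(ST|Q)}\le a(1-\theta)+1.$$

Substitute $H(ST|Q)=2a-t_1-t_2+t_3$ and $H(S|Q)+H(T|Q)=H(ST|Q)+t_3$. The result is $c(a-t_1-t_2)\le at_3+a+2c$. The claim follows because $c\le a$. ■

### B. The Gap

Take the hash BC with $\alpha=\beta=a$, $\gamma=c$ and $k_0=4$, and with two noiseless modes $(0,\ell,a)$ and $(0,a,\ell)$. Lemma 4 gives $c\pi_0\le t_3+3$. Hence Lemma 3 applies with $N=1$, and

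$$R_{\rm KC1}\le1. \tag{42}$$

Below, $O(1)$ terms are bounded by absolute constants. Put

$$e=(\ell,\ell,\ell+a),\qquad v_1=(c,0,0),\quad v_2=(0,c,0),\quad v_3=(0,0,a/2).$$

The vertices of $\mathcal H$ are $e-v_1$, $e-v_2$ and $e-v_3+4\cdot\mathbf 1$. Define

$$\phi(x)=(\sqrt2-1)(x_1+x_2)+(2-\sqrt2)x_3,$$

so that $\phi(\langle r\rangle)=\sqrt2\,r_0+r_1+r_2$. We have $\phi(e)=3\sqrt2\,c+O(1)$ and $\phi(v_i)=(\sqrt2-1)c+O(1)$ for each $i$. Thus $\phi=(1+2\sqrt2)c+O(1)$ on $\mathcal H$.

By (17), Lemma 4 and $c/a\le1/\sqrt2$,

$$\phi(g(Q))=\phi(e)+(2-\sqrt2)\Big[t_3+\frac{t_1+t_2}{\sqrt2}\Big]\ge(2+2\sqrt2)c-O(1).$$

Applying $\phi$ to (27) yields

$$R^*\ge\rho-O(1/c). \tag{43}$$

### C. Markov Sources on the Same Channel

Let $\mathcal O$ be the set of $r\ge0$ for which (12)–(15) and their mirror images hold with $(H(K),H(S),H(T),H(ST))/R$ replaced by $(r_0,\langle r\rangle)$. We will show that

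$$\mathcal O\subseteq(1+O(1/c))\,\mathcal C. \tag{44}$$

This implies part (a). Indeed, for a Markov source the triple $(H(K),H(S|K),H(T|K))$ lies in $R_{\rm KLS}\,\mathcal O$, so (23) gives $R^*\le(1+O(1/c))R_{\rm KLS}$. For the source of Section VII-A, (42) and a comparison of (6)–(10) with (11) give $\mathcal V\subseteq\mathcal O$. Hence $R_{\rm all}\le1+O(1/c)$ for that source, while (43) holds.

To prove (44), take $r\in\mathcal O$. Denote its auxiliaries by $W,A',B'$, keeping $A,B$ for the endpoints. Write $y(D)=I(X;Y|D)$ and $z(D)=I(X;Z|D)$, and write $y,z$ for the unconditional values. Average (15) with its mirror image, and add $\sqrt2-1$ times the average of (12) and its mirror image. We obtain $\phi(\langle r\rangle)\le\Phi$, where

$$\Phi=\frac{y+z}{\sqrt2}-\frac{\sqrt2-1}{2}\big[y(W)+z(W)\big]+\frac12\big[(y-z)(WB')+(z-y)(WA')\big].$$

The edges of $G$ that have probability at least $2^{-\tau}$ given $W$ form a forest, which we root. Let the label $\lambda$ record $C$. In mode 0, let it also record whether the edge is in this forest and, if so, which endpoint is the parent.

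Conditioning on $\lambda$ changes each term of $\Phi$ by $O(H(\lambda))=O(1)$. It therefore suffices to bound the average of $\Phi$ over the laws conditioned on $\lambda$. Under any such law in mode 0, we have $y,z\le\ell$ and

$$y(D)\le z(D)+H(A|BD)+2\le z(D)+a+2, \tag{45}$$

together with its mirror image. This follows from (29) and $P(A|D)\ge P(B|D)P(A|BD)$. There are three cases.

1. *A noiseless mode.* Use $y(WB')\le y(W)\le y$ and its mirror image. Then $\Phi\le y+z\le\ell+a$.

2. *A forest edge,* say with parent $B$. Then $B$ is a function of $(A,W)$, so $(z-y)(WA')\le2$. Also $(y-z)(WB')\le\min\{y(W),a+2\}$. Maximizing over $y(W)$ gives $\Phi\le\sqrt2\,\ell+(1-1/\sqrt2)a+O(1)$.

3. *An edge outside the forest.* Here $P(A,\lambda|W)\le2^{a-\tau}\le2^{-\ell}$, and the same holds for $B$. By (29), both $y(W)$ and $z(W)$ are at least $\ell-1-d_\lambda$, where $d_\lambda=\mathbb E[-\log P(\lambda|W)\mid\lambda]$. With (45), this gives $\Phi\le\ell+a+d_\lambda+O(1)$. The average of $d_\lambda$ is at most $H(\lambda)$.

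The leading term equals $(1+2\sqrt2)c+O(1)$ in all three cases. Thus $x=\langle r\rangle$ satisfies

$$\phi(x)\le\phi(e)-(\sqrt2-1)c+O(1).$$

We also have $x_1,x_2\le\ell+O(1)$ and $x_3\le\phi(x)\le\ell+a+O(1)$. For a large absolute constant $D_0$, the vector $d=e+D_0\mathbf 1-x$ is therefore nonnegative and satisfies $\phi(d)\ge\max_i\phi(v_i)$.

Writing $d=\sum_id_iv_i$, we find $\sum_id_i\ge1$. So $d$ dominates a convex combination of the $v_i$, and $x\le q+D_0\mathbf 1$ for some $q\in\mathcal H$. Every coordinate of $q$ is at least $a$. The first part of Theorem 3 and the rate transfers of Section III-A now give (44).

### D. Proof of Part (b)

Consider an arbitrary source, and let $\mathcal P$ be the convex hull of $p$, $(0,a+c,b)$ and $(0,a,b+c)$. Taking $Q$ constant in (11) shows that $\mathcal P\subseteq\mathcal V\subseteq R_{\rm all}\,\mathcal C$.

Under the hypothesis of (b), we also have $\mathcal P\subseteq\sigma R_{\rm KLS}\,\mathcal C$. For $p$ this follows from (40), since $\sigma\ge1$. Independent sources with entropies $a+c$ and $b$ satisfy (12)–(15) at $R=R_{\rm KLS}$, because none of their four entropies is larger than the corresponding entropy of $(S,T)$. Their optimal bandwidth expansion is thus at most $\sigma R_{\rm KLS}$. The second Khezeli–Chen bound then gives $(0,a+c,b)\in\sigma R_{\rm KLS}\,\mathcal C$. The third point is symmetric.

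By (23), it remains to show that $\Gamma(\mathcal P)\le\rho$. Put $e=(a+c,b+c,a+b+c)$. The choices $Q=T$, $Q=S$ and $Q$ constant give

$$g(Q)=e+(b,0,0),\quad e+(0,a,0),\quad e+(0,0,c).$$

The vertices of $\mathcal P$ give $\langle r\rangle=e-(c,0,0)$, $e-(0,c,0)$ and $e-(0,0,h)$. By the separating hyperplane theorem, it suffices to prove that $u\cdot e+\delta_+\le\rho(u\cdot e-\delta_-)$ for all $u\ge0$, where

$$\delta_+=\min\{u_1b,\ u_2a,\ u_3c\},\qquad\delta_-=\min\{u_1c,\ u_2c,\ u_3h\}.$$

Equivalently, we need

$$u\cdot e\ge(1+2\sqrt2)\delta_++(2+2\sqrt2)\delta_-. \tag{46}$$

Write $u\cdot e=u_3c+(u_1a+u_2b)+w_1+w_2$, where $w_1=u_3(a+b)$ and $w_2=(u_1+u_2)c$. The arithmetic–geometric mean inequality and $4h\le a+b$ give

$$u_3c+u_1a+u_2b\ge3\delta_+,\qquad w_1w_2\ge4\delta_+^2,\qquad w_1\ge4\delta_-,\qquad w_2\ge2\delta_-.$$

In particular, $w_1/2+w_2\ge2\sqrt2\,\delta_+$. With $\zeta=1-1/\sqrt2$,

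$$w_1+w_2=\zeta\Big(\frac{w_1}2+w_2\Big)+\Big(1-\frac\zeta2\Big)w_1+(1-\zeta)w_2\ge(2\sqrt2-2)\delta_++(2+2\sqrt2)\delta_-.$$

Adding $3\delta_+$ proves (46). ■
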